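\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Sp}{\mathbb{S}^n_{+}}
\newcommand{\Spp}{\mathbb{S}^n_{++}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\mathsf{m}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE\bf Riccati contraction under stabilizability and detectability,\\ with optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lifted Riccati operator of time-varying linear-quadratic control is known to contract the Riemannian metric strictly when the dynamics are invertible, controllable and observable. Its exact rate is found here without these hypotheses. The rate equals one unless the problem is null controllable and reconstructible. The metric is therefore perturbed by one small parameter, which confines it to a large matrix interval. For bounded data, some lifting is a uniform strict contraction in such a metric if and only if the problem is uniformly stabilizable and detectable, and the rate is again found exactly. Under the same conditions, time-dependent Riemannian metrics on the whole positive semi-definite cone are constructed in which every single step contracts, at any rate above the squared decay rate of the optimal closed loop. No uniformly proper metrics that are uniformly equivalent to the norm on bounded sets give a rate below this value.
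\end{abstract}

\section{Introduction}
The object of study is the linear-quadratic (LQ) problem
\begin{subequations}\label{eq:lq}
\begin{align}
&\min_{u}\ \sum_{k\in\mathbb{N}_0} x_k'Q_kx_k+u_k'R_ku_k,\\
&x_{k+1}=A_kx_k+B_ku_k,\qquad x_0\in\mathbb{R}^n\text{ given},
\end{align}
\end{subequations}
with $Q_k\succeq0$ and $R_k\succ0$. Put $G_k:=B_kR_k^{-1}B_k'$. Dynamic programming propagates a quadratic cost-to-go backwards in time through the Riccati operators
\begin{align}\label{eq:rick}
\Ric_k(P):=Q_k+A_k'P(I+G_kP)^{-1}A_k .
\end{align}
Their contraction rate measures how quickly an incorrect terminal penalty is forgotten. It can thus be used to select the prediction horizon of a receding-horizon controller~\cite{SC2}.

Bougerol~\cite{Bou} showed that Riccati operators do not expand the invariant Riemannian metric $\delta$ on positive definite matrices, and that they contract it strictly under controllability and observability. Sun and Cantoni~\cite[Theorem~1]{SC} obtain an explicit bound on the rate for~\eqref{eq:lq} by lifting $d$ steps into one stage. They assume that each $A_k$ is non-singular and that the problem is $d$-step controllable and observable. They raise the question of whether stabilizability and detectability could be assumed instead.

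For Thompson's metric, the exact rate of a symplectic Riccati map is given by Birkhoff's hyperbolic tangent formula. This is due to Liverani and Wojtkowski~\cite{LW}; see also~\cite{LaL}. Gaubert and Qu~\cite{GQ} give a rank criterion for strict contraction in that metric, and local rates on order intervals. Lee and Lim~\cite{LeL} bound the rate in all invariant Finsler metrics, including $\delta$, and Koufany~\cite{Kou} shows that a vector-valued distance decreases. Under stabilizability and detectability, stability of the closed loop and attractivity of the stabilizing solution are classical~\cite{AM,DN}. For constant data, refined norm estimates are given in~\cite{DH}. Estimates of this kind carry a constant prefactor, so they do not themselves assert contraction.

This paper strengthens~\cite[Theorem~1]{SC} in three ways. None of them requires $A_k$ to be non-singular.
\begin{itemize}
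\item The exact rate in $\delta$ is determined for every time window. It is below one precisely when the window is null controllable and reconstructible (Propositions~\ref{prop:rate} and~\ref{prop:iff}). For $\delta$ itself, the answer to the question in~\cite{SC} is therefore negative.
\item The answer becomes positive for a perturbation $\delta_\eps$ of $\delta$, defined on $-\eps I\prec P\prec\eps^{-1}I$. For bounded data, uniform stabilizability and detectability are necessary and sufficient for uniform strict contraction of some lifting in some $\delta_\eps$. The parameter $\eps$ can be arbitrarily small, and the exact rate is given (Theorem~\ref{thm:main}).
\item Under the same conditions, data-dependent Riemannian metrics remove both the lifting and the bound on $P$. The infimum of the one-step rates, over all metrics satisfying a uniformity condition, is the squared decay rate of the optimal closed loop (Theorem~\ref{thm:step}).
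\end{itemize}
Several ideas are borrowed. Measuring distance through $\tanh(\cdot/4)$ follows Cohen and Fausti~\cite{CF}, who treat linear maps and Hilbert's metric. The composition formulas below are classical in smoothing and scattering theory~\cite{KSH}. Building a metric from the linearized dynamics is the standard method of contraction analysis~\cite{LS}.

Section~\ref{sec:one} treats a single operator. Lifting is the subject of Section~\ref{sec:lift}, and the best one-step rate that of Section~\ref{sec:step}. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and closing remarks.

\paragraph*{Notation}
The real symmetric, positive semi-definite and positive definite $n\times n$ matrices form the sets $\mathbb{S}^n$, $\Sp$ and $\Spp$. A prime denotes transposition and $\dagger$ the pseudo-inverse. The induced $2$-norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Real eigenvalues are listed in non-increasing order in the vector $\lambda(\cdot)$. For $a,b\in\mathbb{R}^n$, the relation $a\sqsubseteq b$ means that each $a_i$ lies in the closed interval with endpoints $0$ and $b_i$.

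\section{Exact contraction of a Riccati operator}\label{sec:one}
A \emph{triple} $(A,G,Q)$ consists of $A\in\mathbb{R}^{n\times n}$ and $G,Q\in\Sp$. Its closed-loop matrix and Riccati operator are
\[
F(P):=(I+GP)^{-1}A,\qquad \Ric(P):=Q+A'PF(P).
\]
They are defined for $P\in\mathbb{S}^n$ with $I+G^{1/2}PG^{1/2}\succ0$, and in particular on $\Sp$. On $\Spp$ one has $\Ric(P)=Q+A'(P^{-1}+G)^{-1}A$. If $G=BR^{-1}B'$ with $R\succ0$, then
\begin{multline}\label{eq:min}
x'\Ric(P)x=\min_u\ x'Qx+u'Ru\\ +(Ax+Bu)'P(Ax+Bu),
\end{multline}
and the minimizer satisfies $Ax+Bu=F(P)x$. Hence $\Ric$ is order preserving. Direct multiplication gives
\begin{align}\label{eq:diff}
\Ric(X)-\Ric(Y)=F(Y)'(X-Y)F(X),
\end{align}
so the derivative of $\Ric$ at $P$ is $D\mapsto F(P)'DF(P)$.

\begin{definition}
For $X,Y\in\Spp$, let
\begin{align*}
\delta(X,Y)&:=\Big(\sum_{i=1}^n\log^2\lambda_i(XY^{-1})\Big)^{1/2},\\
\theta_i(X,Y)&:=\tanh\big(\tfrac14\log\lambda_i(XY^{-1})\big),\quad i=1,\dots,n.
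\end{align*}
If $X,Y\in\Sp$ have the same kernel, the orthogonal projector onto it is first added to both. The \emph{rate} of a map in a metric is its least Lipschitz constant.
\end{definition}

The convention on kernels is needed because $\ker\Ric(P)=\ker Q\cap\ker A$ for all $P\in\Spp$.

For each $M\in\Spp$, the Cayley transform
\[
Z_M(P):=I-2M^{1/2}(P+M)^{-1}M^{1/2}
\]
is a bijection from $\Spp$ onto $\{Z\in\mathbb{S}^n:\|Z\|<1\}$. The next lemma is proved in Appendix~\ref{app:cayley}.

\begin{lemma}\label{lem:cayley}
Let $X,Y,M\in\Spp$. Then
\[
\lambda\big(\tfrac12(Z_M(X)-Z_M(Y))\big)\sqsubseteq\theta(X,Y).
\]
Equality holds if $Z_M(X)=-Z_M(Y)$. This is the case when $M$ is the geometric mean $X\#Y:=Y^{1/2}(Y^{-1/2}XY^{-1/2})^{1/2}Y^{1/2}$.
\end{lemma}

Ostrowski's theorem~\cite[Section~4.5]{HJ} is used in the following form: for $T\in\mathbb{S}^n$ and $L\in\mathbb{R}^{n\times n}$,
\begin{align}\label{eq:ost}
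\lambda(L'TL)\sqsubseteq\|L\|^2\lambda(T).
\end{align}

In the coordinates $\theta$, the worst case of a Riccati operator turns out to be a linear congruence.

\begin{proposition}\label{prop:spec}
Let $G,Q\in\Spp$, and put $\bar Q:=Q+A'G^{-1}A$, $\tau:=\theta(\bar Q,Q)$ and $S:=\diag(\sqrt{\tau_1},\dots,\sqrt{\tau_n})$.
\begin{enumerate}
\item[(i)] For all $X,Y\in\Spp$, there is $T\in\mathbb{S}^n$ with $\lambda(T)=\theta(X,Y)$ and $\theta(\Ric(X),\Ric(Y))\sqsubseteq\lambda(STS)$.
\item[(ii)] For all $T\in\mathbb{S}^n$ with $\|T\|<1$, there are $X,Y\in\Spp$ with $\theta(X,Y)=\lambda(T)$ and $\theta(\Ric(X),\Ric(Y))=\lambda(STS)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $M\in\Spp$, set $W:=(Q+M)^{-1}$ and
\[
M_+:=(G+AWA')^{-1},\qquad N:=M_+^{1/2}AWM^{1/2}.
\]
For $P\in\Spp$, the Woodbury identity gives
\begin{align*}
(\Ric(P)+M)^{-1}&=W-WA'(P^{-1}+M_+^{-1})^{-1}AW,\\
(P^{-1}+M_+^{-1})^{-1}&=\tfrac12M_+^{1/2}(I+Z_{M_+}(P))M_+^{1/2}.
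\end{align*}
Therefore
\begin{align}\label{eq:affine}
Z_M(\Ric(P))=Z_M(Q)+N'N+N'Z_{M_+}(P)N.
\end{align}
Taking $P=sI$ with $s\to\infty$ gives $Z_M(\bar Q)-Z_M(Q)=2N'N$. So $\lambda(N'N)\sqsubseteq\tau$ for every $M$, by Lemma~\ref{lem:cayley}.

For (i), take $M=\Ric(X)\#\Ric(Y)$. By Lemma~\ref{lem:cayley} and~\eqref{eq:affine},
\[
\theta(\Ric(X),\Ric(Y))=\lambda(N'DN),
\]
where $D:=\frac12(Z_{M_+}(X)-Z_{M_+}(Y))$ satisfies $\lambda(D)\sqsubseteq\theta(X,Y)$. Hence $D=L'\Theta L$ with $\Theta:=\diag\theta(X,Y)$ and $\|L\|\le1$. The $i$-th singular value of $LN$ is at most $\sqrt{\tau_i}$. Thus $LN=USL_1$ with $U$ orthogonal and $\|L_1\|\le1$. With $T:=U'\Theta U$, it follows that $N'DN=L_1'(STS)L_1$, and~\eqref{eq:ost} applies.

For (ii), take $M=\bar Q\#Q$. Then $Z_M(Q)=-N'N$ and $\lambda(N'N)=\tau$, so $N=USV'$ with $U,V$ orthogonal. Define $X,Y$ by $Z_{M_+}(X)=-Z_{M_+}(Y)=UTU'$. By~\eqref{eq:affine},
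\[
Z_M(\Ric(X))=-Z_M(\Ric(Y))=VSTSV'.
\]
The equality case of Lemma~\ref{lem:cayley} gives both claims.
\end{proof}

\begin{proposition}\label{prop:rate}
Let $(A,G,Q)$ be any triple. If
\begin{align}\label{eq:incl}
\ran A\subseteq\ran G\quad\text{and}\quad\ker Q\subseteq\ker A,
\end{align}
then the rate of $\Ric$ on $\Spp$ in the metric $\delta$ is
\[
f(\mu):=\frac{\sqrt{1+\mu}-1}{\sqrt{1+\mu}+1},\qquad
\mu:=\|(G^\dagger)^{1/2}A(Q^\dagger)^{1/2}\|^2.
\]
Otherwise the rate is $1$.
\end{proposition}

\begin{proof}
First let $G,Q\in\Spp$, so that $\tau_1=f(\mu)$. By Proposition~\ref{prop:spec}(i) and~\eqref{eq:ost},
\[
|\theta_i(\Ric(X),\Ric(Y))|\le\tau_1|\theta_i(X,Y)|\quad\text{for all }i.
\]
Now $\delta^2=16\sum_i\artanh^2\theta_i$, and $\artanh(\tau_1s)\le\tau_1\artanh s$ on $[0,1)$ by convexity. So the rate is at most $\tau_1$. Part (ii), with $T=\diag(s,0,\dots,0)$ and $s\downarrow0$, shows that it equals $\tau_1$.

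In general, let $\Ric^s$ be the operator of $(A,G+sI,Q+sI)$ for $s>0$. Its rate is $f(\mu_s)$, where
\[
\mu_s=\|(G+sI)^{-1/2}A(Q+sI)^{-1/2}\|^2.
\]
Writing $A$ in eigenbases of $G$ and $Q$ shows that, as $s\downarrow0$, $\mu_s\to\mu$ under~\eqref{eq:incl} and $\mu_s\to\infty$ otherwise. Adding to $Q$ the projector onto $\ker Q\cap\ker A$ changes neither $\mu_s$ nor the rate of $\Ric$. It may thus be assumed that $\Ric$ maps $\Spp$ into itself.

Since $\Ric^s\to\Ric$ pointwise, the rate of $\Ric$ is at most $\lim_{s\downarrow0}f(\mu_s)\le1$. In particular, the operators $P\mapsto P+sI$ and $P\mapsto(P^{-1}+sI)^{-1}$ are non-expansive. As $\Ric^s(P)=sI+\Ric((P^{-1}+sI)^{-1})$, the rate of $\Ric$ is also at least $f(\mu_s)$ for every $s>0$.
\end{proof}

\begin{remark}\label{rem:compare}
For non-singular $A,G,Q$, the number $\tau_1=f(\mu)$ is the coefficient found in~\cite{LW} for Thompson's metric. With $J:=A'G^{-1}A$, the bound of~\cite{SC} for such a triple is $1/(1+\gamma)$, where
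\[
\gamma=\lambda_n(Q+QJ^{-1}Q)\,\lambda_n((J+Q)^{-1}).
\]
The product of these two matrices is $QJ^{-1}$, so $\gamma\le\lambda_n(QJ^{-1})=1/\mu$. That bound is therefore at least
\[
\frac{\mu}{1+\mu}=\frac{4\tau_1}{(1+\tau_1)^2}>\tau_1 .
\]
In particular, its distance from $1$ is at most $(1-\tau_1)^2$.
\end{remark}

\section{Lifting under stabilizability and detectability}\label{sec:lift}
Let $F_k(\cdot)$ be the closed-loop matrix of $(A_k,G_k,Q_k)$. For $k\le l$, put $\Ric_{k,l}:=\Ric_k\circ\dots\circ\Ric_{l-1}$. Starting from $(A_{k,k},G_{k,k},Q_{k,k}):=(I,0,0)$, define
\begin{equation}\label{eq:lift}
\begin{aligned}
E_{k,l}&:=A_l(I+G_{k,l}Q_l)^{-1},\\
A_{k,l+1}&:=E_{k,l}A_{k,l},\\
G_{k,l+1}&:=G_l+E_{k,l}G_{k,l}A_l',\\
Q_{k,l+1}&:=\Ric_{k,l+1}(0).
\end{aligned}
\end{equation}
The map $G_{k,l}\mapsto G_{k,l+1}$ is the Riccati operator of the dual triple $(A_l',Q_l,G_l)$. Hence $G_{k,l}\in\Sp$.

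\begin{lemma}\label{lem:lift}
On $\Sp$, $\Ric_{k,l}$ is the operator of $(A_{k,l},G_{k,l},Q_{k,l})$. Let $F_{k,l}(\cdot)$ be the closed-loop matrix of this triple. For $P\in\Sp$,
\begin{gather}
F_l(P)(I+G_{k,l}\Ric_l(P))^{-1}=(I+G_{k,l+1}P)^{-1}E_{k,l},\label{eq:key}\\
F_{k,l+1}(P)=F_l(P)\,F_{k,l}(\Ric_l(P)).\label{eq:chain}
\end{gather}
\end{lemma}

See Appendix~\ref{app:lift} for the proof. By~\eqref{eq:chain}, $A_{k,l}=F_{k,l}(0)$ maps $x_k$ to $x_l$ along the optimal trajectory for zero terminal penalty. Given $d\in\mathbb{N}$, a tilde and an index $t$ refer to the window $(k,l)=(dt,d(t+1))$. Thus $\tilde\Ric_t$ and $\tilde A_t$ are the lifted operator and lifted state matrix of~\cite{SC}.

A window $(k,l)$ is \emph{null controllable} if every $x_k$ can be steered to $x_l=0$. It is \emph{reconstructible} if $x_l=0$ for every zero-input trajectory with $Q_jx_j=0$ for $k\le j<l$.

\begin{proposition}\label{prop:iff}
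The rate of $\Ric_{k,l}$ in $\delta$ is below $1$ if and only if $(k,l)$ is null controllable and reconstructible.
\end{proposition}

\begin{proof}
The matrix $(I+G_{k,l}Q_l)^{-1}G_{k,l}\in\Sp$ has the same kernel, and so the same range, as $G_{k,l}$. Hence $\ran G_{k,l+1}=\ran B_l+A_l\ran G_{k,l}$. By induction, $\ran G_{k,l}$ is the set of states $x_l$ reachable from $x_k=0$. Let $\Phi:=A_{l-1}\cdots A_k$. Then $\ran(A_{k,l}-\Phi)\subseteq\ran G_{k,l}$, so the first inclusion in~\eqref{eq:incl} is null controllability.

The optimal cost $x'Q_{k,l}x$ vanishes exactly when the zero-input trajectory from $x$ has zero cost. In that case $A_{k,l}x=\Phi x$. So the second inclusion is reconstructibility, and Proposition~\ref{prop:rate} gives the result.
\end{proof}

Any further weakening of the hypotheses thus requires a change of metric. The following is in force from now on.

\begin{assumption}\label{asm:bdd}
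The sequences $A_k$, $B_k$, $Q_k$, $R_k$ and $R_k^{-1}$ are bounded.
\end{assumption}

\begin{definition}
A matrix sequence $(M_k)$ is \emph{stable} if there are $c>0$ and $\gamma\in(0,1)$ with $\|M_{l-1}\cdots M_k\|\le c\gamma^{l-k}$ for all $k\le l$. Put $C_k:=Q_k^{1/2}$. Problem~\eqref{eq:lq} is \emph{uniformly stabilizable} if $(A_k+B_kK_k)$ is stable for some bounded $(K_k)$. It is \emph{uniformly detectable} if $(A_k+H_kC_k)$ is stable for some bounded $(H_k)$.
\end{definition}

The next lemma is classical~\cite{AM}. A short proof is included in Appendix~\ref{app:std}.

\begin{lemma}\label{lem:std}
Let~\eqref{eq:lq} be uniformly stabilizable and detectable. Then there is $q_\star>0$ with $\|Q_{k,l}\|,\|G_{k,l}\|\le q_\star$ for all $k\le l$. The limits $P_k:=\lim_{l\to\infty}Q_{k,l}$ exist and satisfy $P_k=\Ric_k(P_{k+1})$. The optimal closed loop $F_k^\star:=F_k(P_{k+1})$ is stable.
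\end{lemma}

In this situation, put $\Psi_{k,l}:=F^\star_{l-1}\cdots F^\star_k$. The decay rate
\[
\beta:=\lim_{d\to\infty}\ \sup_k\|\Psi_{k,k+d}\|^{1/d}<1
\]
exists by submultiplicativity. By~\eqref{eq:chain}, $A_{k,l}=(I+G_{k,l}P_l)\Psi_{k,l}$. The factor $I+G_{k,l}P_l$ is uniformly bounded and has determinant at least $1$. Hence, for some $c_0$ and all $k\le l$,
\begin{align}\label{eq:equiv}
c_0^{-1}\|\Psi_{k,l}\|\le\|A_{k,l}\|\le c_0\|\Psi_{k,l}\|.
\end{align}

\begin{definition}
For $\eps>0$, let $\mathbb{I}_\eps:=\{P\in\mathbb{S}^n:-\eps I\prec P\prec\eps^{-1}I\}$. On this set, define
\begin{align*}
\phi(P)&:=(P+\eps I)(I-\eps P)^{-1},\\
\delta_\eps(X,Y)&:=\delta(\phi(X),\phi(Y)).
\end{align*}
\end{definition}

The map $\phi$ is a diffeomorphism onto $\Spp$, so $\delta_\eps$ is a complete Riemannian distance. It does not depend on time, and $\delta_\eps(X,Y)\to\delta(X,Y)$ as $\eps\downarrow0$ for all $X,Y\in\Spp$. With $w:=\eps+\eps^{-1}$,
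\begin{align}\label{eq:phi}
\phi(P)=\eps^{-1}\big(w(\eps^{-1}I-P)^{-1}-I\big).
\end{align}
For $M=\eps^{-1}I$ this gives $Z_M(\phi(P))=I-\frac2w(\eps^{-1}I-P)$. Lemma~\ref{lem:cayley} then yields, for all $X,Y\in\mathbb{I}_\eps$,
\begin{align}\label{eq:norm}
\frac{\|X-Y\|}{w}\le\max_i|\theta_i(\phi(X),\phi(Y))|\le\frac{\delta_\eps(X,Y)}4 .
\end{align}

\begin{lemma}\label{lem:conj}
Let $(A,G,Q)$ be a triple with $\eps\|G\|<1$. Suppose that $\underline P:=\Ric(-\eps I)$ and $\overline P:=\Ric(\eps^{-1}I)$ lie in $\mathbb{I}_\eps$. Then $\Ric$ maps $\mathbb{I}_\eps$ into itself. On $\Spp$, the map $\phi\circ\Ric\circ\phi^{-1}$ is the operator of a triple $(\hat A,\hat G,\hat Q)$ with
\[
\hat G\succ0,\quad\hat Q=\phi(\underline P)\succ0,\quad\hat Q+\hat A'\hat G^{-1}\hat A=\phi(\overline P).
\]
\end{lemma}

Appendix~\ref{app:conj} contains the proof. The change of variable thus supplies the definiteness that is obtained in~\cite{SC} from controllability and observability.

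\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:bdd}, the following are equivalent.
\begin{enumerate}
\item[(a)] Problem~\eqref{eq:lq} is uniformly stabilizable and detectable.
\item[(b)] For some $d\in\mathbb{N}$, $\sup_t\|\tilde A_t\|<1$.
\item[(c)] For some $d\in\mathbb{N}$, $\eps>0$ and $\rho<1$, every $\tilde\Ric_t$ maps $\mathbb{I}_\eps$ into itself with rate at most $\rho$ in $\delta_\eps$.
\end{enumerate}
More precisely, suppose that $\|\tilde A_t\|\le a<1$ and $\|\tilde G_t\|,\|\tilde Q_t\|\le q$ for all $t$. Then (c) holds, with the same $d$, for every $\eps>0$ such that $b:=a^2+\eps q<1$. The rate of $\tilde\Ric_t$ is exactly
\begin{align}\label{eq:rho}
\rho_t=\theta_1\big(\phi(\tilde\Ric_t(\eps^{-1}I)),\,\phi(\tilde\Ric_t(-\eps I))\big),
\end{align}
and $\rho_t\le(w-1+b)/(w+1-b)<1$.

If (a) holds and $0<\eps<1/q_\star$, then there is $c>0$ such that, for all sufficiently large $d$ and all $t$,
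\begin{align}\label{eq:asym}
c^{-1}\|\tilde\Psi_t\|^2\le\rho_t\le c\|\tilde\Psi_t\|^2 .
\end{align}
Consequently $(\sup_t\rho_t)^{1/d}\to\beta^2$ as $d\to\infty$.
\end{theorem}

\begin{proof}
\emph{(a)$\Rightarrow$(b).} This follows from Lemma~\ref{lem:std} and~\eqref{eq:equiv}.

\emph{(b)$\Rightarrow$(a).} Let $(k,l)=(dt,d(t+1))$. By~\eqref{eq:chain}, $\tilde A_t$ is the ordered product, over $k\le j<l$, of the matrices
\begin{gather*}
F_j(Q_{j+1,l})=A_j+B_jK_j,\\
K_j:=-R_j^{-1}B_j'Q_{j+1,l}F_j(Q_{j+1,l}).
\end{gather*}
By~\eqref{eq:lift}, it is also the ordered product of the matrices
\[
E_{k,j}=A_j+H_jC_j,\qquad H_j:=-E_{k,j}G_{k,j}C_j .
\]
As $t$ varies, this defines $K_j$ and $H_j$ for all $j$. They are continuous functions of at most $d$ consecutive stages of the data, which range over a compact set. So they are bounded. Both closed loops have transition matrix $\tilde A_t$ across window $t$, and are therefore stable.

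\emph{(b)$\Rightarrow$(c).} A bound $q$ exists by the same compactness argument. Let $b<1$, so that $\eps q<1$. Then
\begin{align*}
\overline P&=\tilde Q_t+\tilde A_t'(\eps I+\tilde G_t)^{-1}\tilde A_t\preceq(b/\eps)I,\\
\underline P&=\tilde Q_t-\eps\tilde A_t'(I-\eps\tilde G_t)^{-1}\tilde A_t\succeq-\eps bI.
\end{align*}
The second line uses $a^2=b-\eps q\le b(1-\eps q)$. Since also $\underline P\preceq\overline P$, Lemma~\ref{lem:conj} applies. Proposition~\ref{prop:rate}, applied to $(\hat A,\hat G,\hat Q)$, gives~\eqref{eq:rho}. Moreover,
\begin{gather*}
\phi(\overline P)\preceq\frac{b/\eps+\eps}{1-b}I\preceq\frac{w}{1-b}I,\\
\phi(\underline P)\succeq\frac{\eps(1-b)}{1+\eps^2b}I\succeq\frac{1-b}{w}I .
\end{gather*}
Thus $\lambda_1(\phi(\overline P)\phi(\underline P)^{-1})\le w^2/(1-b)^2$, which is the stated bound on $\rho_t$.

\emph{(c)$\Rightarrow$(b).} Let $k$ be a multiple of $d$, and let $l=k+Nd$. For $0<s<\eps^{-1}$, \eqref{eq:norm} gives
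\[
\|\Ric_{k,l}(sI)-\Ric_{k,l}(0)\|\le\tfrac w4\rho^N\delta_\eps(sI,0).
\]
As $s\downarrow0$, the left side is $s\|A_{k,l}\|^2+o(s)$, while $\delta_\eps(sI,0)=\sqrt n\,ws+o(s)$. Hence $\|A_{k,l}\|^2\le\sqrt n\,w^2\rho^N/4$. For large $N$, (b) holds with $Nd$ in place of $d$.

\emph{Proof of~\eqref{eq:asym}.} Take $q=q_\star$ and fix $a>0$ with $a^2+\eps q<1$. By~\eqref{eq:equiv}, $\sup_t\|\tilde A_t\|\le a$ for all large $d$. Then $\underline P$ and $\overline P$ lie in the compact convex set $\{-\eps bI\preceq P\preceq(b/\eps)I\}\subset\mathbb{I}_\eps$, which is independent of $d$ and $t$. On this set $\delta_\eps$ is bounded by a multiple of the norm distance. Also $\phi(\overline P)\succeq\phi(\underline P)$, so $\rho_t$ is the middle term of~\eqref{eq:norm} for this pair. Hence $\rho_t$ lies between fixed positive multiples of the norm of
\[
\overline P-\underline P=\tilde A_t'\big[(\eps I+\tilde G_t)^{-1}+\eps(I-\eps\tilde G_t)^{-1}\big]\tilde A_t .
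\]
The bracket lies between fixed positive multiples of $I$, so~\eqref{eq:asym} follows from~\eqref{eq:equiv}.

Finally, any window splits into lifted windows and at most two pieces shorter than $d$. Therefore
\[
\beta\le\sup_t\|\tilde\Psi_t\|^{1/d}\le\sup_k\|\Psi_{k,k+d}\|^{1/d},
\]
and the right side tends to $\beta$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:conj}, both parts of Proposition~\ref{prop:spec} apply to $\phi\circ\tilde\Ric_t\circ\phi^{-1}$ when $b<1$. So the worst-case effect on the whole relative spectrum is also determined.
\end{remark}

\section{The best rate for a single step}\label{sec:step}
Theorem~\ref{thm:main} approaches the per-step rate $\beta^2$ only over long windows and on a bounded set. Both restrictions disappear if the metric may depend on the data. Some uniformity in time must then be imposed, since rescaling the metric at each step would change the rate at will.

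\begin{definition}
A sequence $(\dm_k)$ of distance functions on $\Sp$ is \emph{regular} if it has the following two properties. First, $\inf_k\dm_k(P,0)\to\infty$ as $\|P\|\to\infty$. Second, for each $r>0$ there is $\kappa(r)>0$ such that, for all $k$ and $\|X\|,\|Y\|\le r$,
\[
\kappa(r)^{-1}\|X-Y\|\le\dm_k(X,Y)\le\kappa(r)\|X-Y\|.
\]
\end{definition}

\begin{theorem}\label{thm:step}
Under Assumption~\ref{asm:bdd}, consider the property
\begin{align}\label{eq:step}
\dm_k(\Ric_k(X),\Ric_k(Y))\le\rho\,\dm_{k+1}(X,Y)
\end{align}
for all $k\in\mathbb{N}_0$ and all $X,Y\in\Sp$.
\begin{enumerate}
\item[(i)] Let~\eqref{eq:lq} be uniformly stabilizable and detectable, and let $\beta^2<\rho<1$. Then~\eqref{eq:step} holds for the path distances of the smooth Riemannian metrics~\eqref{eq:metric} below. These distances are complete and form a regular sequence.
\item[(ii)] If~\eqref{eq:step} holds for a regular sequence and some $\rho<1$, then~\eqref{eq:lq} is uniformly stabilizable and detectable, and $\rho\ge\beta^2$.
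\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\sigma\in(\beta^2,\rho)$ and define
\[
V_0:=I,\qquad V_{k+1}:=I+\sigma^{-1}F_k^\star V_k(F_k^\star)' .
\]
Then $V_k=\sum_{j=0}^k\sigma^{j-k}\Psi_{j,k}\Psi_{j,k}'$ is bounded, and $V_k\succeq I$. Let $p:=\sup_k\tr(V_kP_k)$, and choose $\eta>0$ with $(1+\eta p)^2\sigma\le\rho$. For $P\in\Sp$, put
\begin{align*}
h_k(P)&:=1+\eta\tr(V_kP),\\
J_k(P)&:=(I+G_{0,k}P)^{-1}(I+G_{0,k}P_k)V_k^{1/2}.
\end{align*}
Give a tangent vector $D\in\mathbb{S}^n$ at $P$ the length
\begin{align}\label{eq:metric}
|D|_{k,P}:=h_k(P)^2\,\|J_k(P)'DJ_k(P)\|_F .
\end{align}
Since $J_k(P)$ is non-singular, this is a smooth Riemannian metric. Let $\dm_k(X,Y)$ be the infimum of the lengths of piecewise smooth curves in $\Sp$ from $X$ to $Y$.

\emph{Contraction.} Use~\eqref{eq:key} for the window $(0,k)$. At $P=P_{k+1}$, it reads
\[
E_{0,k}(I+G_{0,k}P_k)=(I+G_{0,k+1}P_{k+1})F_k^\star .
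\]
Combining this with~\eqref{eq:key} at a general $P\in\Sp$ gives
\begin{align}\label{eq:frame}
F_k(P)J_k(\Ric_k(P))=J_{k+1}(P)L_k,
\end{align}
where $L_k:=V_{k+1}^{-1/2}F_k^\star V_k^{1/2}$. This matrix does not depend on $P$, and $\|L_k\|^2\le\sigma$ by the definition of $V_{k+1}$.

Insert into~\eqref{eq:min} the input that is optimal for $P_{k+1}$. This gives
\[
\Ric_k(P)\preceq P_k+(F_k^\star)'(P-P_{k+1})F_k^\star .
\]
Hence $\tr(V_k\Ric_k(P))\le p+\sigma\tr(V_{k+1}P)$, and so
\begin{align}\label{eq:weight}
h_k(\Ric_k(P))\le(1+\eta p)h_{k+1}(P).
\end{align}
By~\eqref{eq:frame} and~\eqref{eq:weight},
\[
|F_k(P)'DF_k(P)|_{k,\Ric_k(P)}\le(1+\eta p)^2\sigma\,|D|_{k+1,P}.
\]
In view of~\eqref{eq:diff}, $\Ric_k$ multiplies the length of every curve in $\Sp$ by at most $\rho$. This proves~\eqref{eq:step}.

\emph{Regularity.} There are constants, independent of $k$ and $P$, such that
\[
\|J_k(P)^{-1}\|\le c_1(1+q_\star\|P\|)\le c_2h_k(P).
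\]
Hence $\|D\|_F\le c_2^2|D|_{k,P}$, and $\|X-Y\|\le c_2^2\dm_k(X,Y)$ on all of $\Sp$. On bounded sets, $h_k$ and $J_k$ are bounded uniformly in $k$. The straight segment from $X$ to $Y$ therefore gives the required upper bound. The two bounds imply regularity and completeness.

(ii) The number $c_3:=\sup_k\dm_k(Q_k,0)$ is finite. For $k<l$, the triangle inequality through $\Ric_k(0)=Q_k$ gives
\[
\dm_k(Q_{k,l},0)\le\rho\,\dm_{k+1}(Q_{k+1,l},0)+c_3 .
\]
Thus $\dm_k(Q_{k,l},0)\le c_3/(1-\rho)$. By regularity, there is $r$ with $\|Q_{k,l}\|<r$ for all $k\le l$. For a fixed window and small $s>0$, it follows that
\[
\|\Ric_{k,l}(sI)-\Ric_{k,l}(0)\|\le\kappa(r)^2\rho^{l-k}s .
\]
Dividing by $s$ and letting $s\downarrow0$ gives $\|A_{k,l}\|^2\le\kappa(r)^2\rho^{l-k}$. So condition (b) of Theorem~\ref{thm:main} holds, and with it (a). Finally, \eqref{eq:equiv} gives $\beta^2\le\rho$.
\end{proof}

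\section{Examples}\label{sec:ex}
The data of the example in~\cite{SC} converge, as $k\to\infty$, to
\[
A=\begin{bmatrix}5&3\\2&1\end{bmatrix},\ \
B=\begin{bmatrix}2\\3\end{bmatrix},\ \
Q=\begin{bmatrix}10&4\\4&7\end{bmatrix},\ \ R=5 .
\]
For these limits and $d=2$, one has $\tilde G=\frac1{156}ABB'A'+\frac15BB'$ and
\[
\tilde A=\tfrac1{156}\begin{bmatrix}694&433\\346&217\end{bmatrix},\quad
\tilde Q=\tfrac1{156}\begin{bmatrix}9884&5822\\5822&4343\end{bmatrix}.
\]
Here $\mu\approx0.1123$, so the rate in $\delta$ is about $0.0266$. By Remark~\ref{rem:compare}, the bound of~\cite{SC} exceeds $0.1$.

Next, let $(\alpha_k)$ be any sequence in $\{0,\frac65\}$, and take $R_k=1$ and
\[
A_k=\begin{bmatrix}\alpha_k&0\\0&\frac12\end{bmatrix},\quad
B_k=\begin{bmatrix}1\\0\end{bmatrix},\quad
Q_k=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
The dynamics can be unstable or singular, and the second state is neither controllable nor observable. No window is null controllable, so every lifting has rate $1$ in $\delta$. For $d=2$,
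\begin{gather*}
\tilde A_t=\diag(\tfrac12\alpha_{2t}\alpha_{2t+1},\tfrac14),\\
\tilde G_t=\diag(1+\tfrac12\alpha_{2t+1}^2,0),\quad
\tilde Q_t=\diag(1+\tfrac12\alpha_{2t}^2,0).
\end{gather*}
Theorem~\ref{thm:main} applies with $a=0.72$, $q=1.72$ and $\eps=\frac14$. The matrix $\phi(\overline P)\phi(\underline P)^{-1}$ is diagonal. Its first entry is below $1.6$ and its second is $514/225$. Hence, for all $t$,
\[
\rho_t=\frac{\sqrt{514}-15}{\sqrt{514}+15}\approx0.204 .
\]
The matrix $F_k^\star$ is also diagonal, with second entry $\frac12$. Its first entry is at most $1.2/2.72<\frac12$ unless $\alpha_{k+1}=0$, in which case the first entry of $F_{k+1}^\star$ vanishes. So $\beta=\frac12$, and the infimum of the one-step rates in Theorem~\ref{thm:step} is $\frac14$.

\section{Conclusion}\label{sec:con}
Strict contraction in the standard Riemannian metric is equivalent to null controllability and reconstructibility. For bounded data, uniform stabilizability and detectability play the same role for the perturbed metrics $\delta_\eps$ after lifting, and for regular time-dependent metrics without lifting. The infimum of the rates in the latter class is $\beta^2$; attainment of this infimum is not claimed. The rate~\eqref{eq:rho} uses the data of one window only, whereas the metrics~\eqref{eq:metric} involve the infinite-horizon solution. The former is thus the natural tool for extending receding-horizon performance bounds, such as those of~\cite{SC2}, to stabilizable and detectable problems.

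\appendices

\section{Proof of Lemma~\ref{lem:cayley}}\label{app:cayley}
Congruence of $X$ and $Y$ by $M^{-1/2}$ preserves $\theta$ and reduces the first two claims to $M=I$. Let
\[
D:=\tfrac12(Z_I(X)-Z_I(Y))=(Y+I)^{-1}-(X+I)^{-1}.
\]
Fix $i$ and put $r:=\max\{1,\lambda_i(XY^{-1})\}$. Diagonalizing $Y^{-1/2}XY^{-1/2}$ shows that $X\preceq rY+K$ for some $K\in\Sp$ of rank at most $i-1$. Hence
\[
D\preceq(Y+I)^{-1}-(rY+I)^{-1}+\bar K,
\]
where $\bar K:=(rY+I)^{-1}-(rY+I+K)^{-1}$ also has rank at most $i-1$. For $y>0$,
\[
\frac1{y+1}-\frac1{ry+1}=\frac{r-1}{ry+y^{-1}+r+1}\le\frac{\sqrt r-1}{\sqrt r+1}.
\]
The last quantity equals $\max\{0,\theta_i(X,Y)\}$. The Courant--Fischer theorem, applied on $\ker\bar K$, gives $\lambda_i(D)\le\max\{0,\theta_i(X,Y)\}$. Exchanging $X$ and $Y$, and replacing $i$ by $n+1-i$, gives $\lambda_i(D)\ge\min\{0,\theta_i(X,Y)\}$.

The identity $Z_I(X)=-Z_I(Y)$ is equivalent to $X=Y^{-1}$. In that case $XY^{-1}=X^2$ and $D=(X-I)(X+I)^{-1}$, so $\lambda(D)=\theta(X,Y)$. For general $M$, the condition reads $X=MY^{-1}M$, which $M=X\#Y$ satisfies.
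\qed

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
Substituting $\Ric_l(P)=Q_l+A_l'PF_l(P)$ and using~\eqref{eq:lift} gives
\begin{align*}
E_{k,l}(I+G_{k,l}\Ric_l(P))&=A_l+(G_{k,l+1}-G_l)PF_l(P)\\
&=(I+G_{k,l+1}P)F_l(P),
\end{align*}
because $A_l=(I+G_lP)F_l(P)$. This is~\eqref{eq:key}. Multiplying~\eqref{eq:key} on the right by $A_{k,l}$ gives~\eqref{eq:chain}.

The first assertion is trivial for $l=k$. Suppose that it holds for $l$. Two applications of~\eqref{eq:diff}, followed by~\eqref{eq:chain}, give
\[
\Ric_{k,l}(\Ric_l(P))-\Ric_{k,l}(\Ric_l(0))=F_{k,l+1}(0)'PF_{k,l+1}(P).
\]
Since $F_{k,l+1}(0)=A_{k,l+1}$, it holds for $l+1$.
\qed

\section{Proof of Lemma~\ref{lem:std}}\label{app:std}
Applying~\eqref{eq:min} to the original and dual triples gives
\begin{align*}
Q_{k,l}&\preceq Q_k+K_k'R_kK_k\\&\quad+(A_k+B_kK_k)'Q_{k+1,l}(A_k+B_kK_k),\\
G_{k,l+1}&\preceq G_l+H_lH_l'\\&\quad+(A_l+H_lC_l)G_{k,l}(A_l+H_lC_l)' .
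\end{align*}
Iterating these inequalities and using stability yields the bound $q_\star$. Since $Q_{k,l+1}=\Ric_{k,l}(Q_l)\succeq Q_{k,l}$, the limits $P_k$ exist. They satisfy the recursion by continuity.

Let $x_{j+1}=F_j^\star x_j$ for $j\ge k$, with corresponding inputs $u_j$. Summing~\eqref{eq:min} gives
\[
\sum_{j\ge k}\|C_jx_j\|^2+u_j'R_ju_j\le q_\star\|x_k\|^2 .
\]
Also $x_{j+1}=(A_j+H_jC_j)x_j+(B_ju_j-H_jC_jx_j)$. This is a stable system whose input has $\ell_2$ norm bounded by a fixed multiple of $\|x_k\|$. Young's convolution inequality gives
\[
s_k:=\sum_{j\ge k}\|x_j\|^2\le c\|x_k\|^2,
\]
with $c>1$ independent of $k$ and of the trajectory. The same bound holds at each later time, so $s_{j+1}=s_j-\|x_j\|^2\le(1-1/c)s_j$. Thus $\|x_l\|^2\le c(1-1/c)^{l-k}\|x_k\|^2$.
\qed

\section{Proof of Lemma~\ref{lem:conj}}\label{app:conj}
Since $\eps\|G\|<1$, $\Ric$ is defined for all $P\succeq-\eps I$. Let $P\in\mathbb{I}_\eps$ and $Z:=\phi(P)$, so that
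\[
(P+\eps I)^{-1}=(Z^{-1}+\eps I)/(\eps w).
\]
Note also that
\[
F(P)=\big(I+(I-\eps G)^{-1}G(P+\eps I)\big)^{-1}F(-\eps I).
\]
Then~\eqref{eq:diff}, with $X=P$ and $Y=-\eps I$, becomes
\[
\Ric(P)=\underline P+A_\circ'(Z^{-1}+G_\circ)^{-1}A_\circ,
\]
where
\[
A_\circ:=\sqrt{\eps w}\,F(-\eps I),\quad G_\circ:=\eps I+\eps w(I-\eps G)^{-1}G\succ0 .
\]
Letting $P\to\eps^{-1}I$ gives $\overline P=\underline P+A_\circ'G_\circ^{-1}A_\circ$. Thus $\underline P\preceq\Ric(P)\preceq\overline P$, and so $\Ric(P)\in\mathbb{I}_\eps$.

Put $W:=\eps^{-1}I-\underline P\succ0$. Then $W-A_\circ'G_\circ^{-1}A_\circ=\eps^{-1}I-\overline P\succ0$. Taking the other Schur complement shows that
\[
\hat G:=G_\circ-A_\circ W^{-1}A_\circ'\succ0 .
\]
By the Woodbury identity,
\begin{multline*}
(\eps^{-1}I-\Ric(P))^{-1}\\=W^{-1}+W^{-1}A_\circ'(Z^{-1}+\hat G)^{-1}A_\circ W^{-1}.
\end{multline*}
With $\hat A:=\sqrt{w/\eps}\,A_\circ W^{-1}$, formula~\eqref{eq:phi} now gives
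\[
\phi(\Ric(P))=\phi(\underline P)+\hat A'(Z^{-1}+\hat G)^{-1}\hat A .
\]
Letting $P\to\eps^{-1}I$ once more yields the expression for $\phi(\overline P)$.
\qed

\end{document}
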